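# Counting Queries: A Short Proof of the Regret Bound for LLM-Accelerated Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM-Accelerated Bayesian Optimization (LABO) uses a variance-based gate to choose between a cheap language-model prediction and a costly experiment. Chen et al. (2026) bound its cumulative regret by a sum of three information-gain terms. Their proof shows that the gate stabilizes, divides the rounds into three classes, and estimates each class separately. We give an elementary proof that needs none of these steps. The gate ensures that a point selected again at a fidelity where it has been selected $n$ times has posterior variance $O(1/n)$, even if that fidelity is the language model. Counting queries then gives logarithmic regret, which implies the three-term bound. The proof removes the assumption that the gating ratio converges to a limit different from the threshold, and its constants are deterministic.

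## 1. Introduction

Experiments in chemistry and materials design are expensive, and Bayesian optimization (BO) is a common way to decide which ones to run. A large language model (LLM) can predict an outcome at almost no cost, but its predictions may be biased. LABO (Chen et al., 2026) combines the two sources in a Kennedy–O'Hagan (KOH) Gaussian process (GP) model. It runs an experiment only when the discrepancy between the sources accounts for enough of the uncertainty.

The main guarantee for LABO is Theorem 5.1 of that paper, stated with its hypotheses as Theorem A.10. Through Lemma A.7, those hypotheses include a finite design space and a gating ratio that converges at every point to a limit different from the threshold. The proof has two demanding parts. It must follow the long-run behavior of the gate. It must also bound posterior widths by information gain, including in rounds where the objective is not observed. This suggests a question:

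> *Can the regret of LABO be bounded using only what the gate guarantees in a single round?*

We show that it can. The gate always chooses an observation whose repetition reduces the uncertainty about the objective. Each pair of a point and a fidelity therefore behaves like an arm of an ordinary bandit.

We make three contributions.

1. We prove the LABO bound from two elementary lemmas and a count, without gate stabilization, a decomposition into regions, or an information-gain inequality.
2. We obtain the stronger conclusion $R_T=O(\log T)$, with deterministic constants and no convergence assumption on the gate.
3. In a supplement that the main proof does not use, we treat compact design spaces and give constants independent of the number of design points.

## 2. Related Work

Two lines of work are relevant.

**Counting arguments for bandits.** Bounding regret by counting the plays of each suboptimal arm is the classical analysis of upper confidence bound (UCB) rules (Auer et al., 2002). The closest precedent for our proof is Kandasamy et al. (2016; 2019), who count queries per point and per fidelity. The later paper uses the $1/n$ decay of a GP posterior variance under repeated evaluation. These works assume a known uniform bound on the difference between fidelities. Atsidakou et al. (2023) obtain logarithmic regret when the gaps are drawn from a prior. Scarlett (2018) and Iwazaki (2025) turn almost-sure properties of a GP sample into constants at a small cost in probability, as we do with the gaps.

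**Information-gain arguments for BO.** Our Gaussian confidence bound and one-step regret inequality come from Srinivas et al. (2010), as do the determinant and discretization arguments in Appendix B. Cai et al. (2021) and Iwazaki (2025) apply information gain to subsets of rounds. Lu et al. (2026) bound the simple regret of a different algorithm with an autoregressive surrogate. The only earlier proof of the LABO bound that we know is the original one, which builds on Srinivas et al. (2010) and Chowdhury and Gopalan (2017).

Our addition is the observation that LABO's gate makes the counting argument available without any bound on the discrepancy.

## 3. Preliminary

We first fix notation and recall the model.

**Vanilla BO.** An algorithm selects points $x_1,x_2,\dots$ in a design space $\mathcal X$ to maximize an unknown function $f_R$. The gap of a point and the cumulative regret are
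$$
\Delta(x)=\max_{\mathcal X}f_R-f_R(x),\qquad R_T=\sum_{t=1}^T\Delta(x_t).
$$

**KOH assumption (Kennedy and O'Hagan, 2000).** Let $f_L\sim\mathcal{GP}(0,k_L)$ and $\delta\sim\mathcal{GP}(0,k_\delta)$ be independent, and fix $\rho\in\mathbb R$. The objective and its kernel are
$$
f_R=\rho f_L+\delta,\qquad k_R=\rho^2k_L+k_\delta .
$$
We assume $|\mathcal X|\ge2$ and $v:=\max_x k_R(x,x)>0$, since otherwise the regret is zero.

**Information gain.** For a noise variance $\lambda_R>0$ and $A\subseteq\mathcal X$, put
$$
\Psi_T(A)=\sup_{z_1,\dots,z_T\in A}\tfrac12\log\det\!\big(I+\lambda_R^{-1}[k_R(z_i,z_j)]_{i,j}\big),
$$
with $\Psi_0(A)=\Psi_T(\emptyset)=0$. The main proof uses only $\Psi_T(\mathcal X)\ge\Psi_1(\mathcal X)>0$ for $T\ge1$.

## 4. Method

We analyze the sequential policy in Theorem A.10 of Chen et al. (2026). Section 4.1 describes its surrogate, Section 4.2 its gate, and Section 4.3 the resulting loop.

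### 4.1 Two-Fidelity Modeling

An evaluation of $x$ at fidelity $m\in\{L,R\}$ returns $f_m(x)+\sqrt{\lambda_m}\,\varepsilon$, where $\lambda_R>0$ and $\lambda_L\ge0$. LLM predictions may thus be exact or noisy. The variables $\varepsilon$ are independent of one another and of $(f_L,\delta)$. They are $\kappa$-sub-Gaussian for some $\kappa\ge1$, meaning that $\mathbb E e^{u\varepsilon}\le e^{\kappa^2u^2/2}$ for all real $u$.

The surrogate is the joint GP posterior, computed as if every $\varepsilon$ were standard normal. Write $\operatorname{Var}_t$ for its variance after $t$ rounds, and $\mu_t(x)$ and $\sigma_t^2(x)$ for its mean and variance of $f_R(x)$. The data may include a fixed warm-start design.

### 4.2 Core Tool: One Round of the Gate

The gating ratio is
$$
p_t(x)=\frac{\operatorname{Var}_t[\delta(x)]}{s_t^2(x)},\qquad
s_t^2(x)=\rho^2\operatorname{Var}_t[f_L(x)]+\operatorname{Var}_t[\delta(x)],
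$$
with $0/0=0$. It is compared with a threshold $\tau\in(0,1)$. The two-threshold rule of Theorem A.10 is the same rule, with $\tau$ the smaller threshold.

Our proof rests on one implication. When $p_t(x)\le\tau$, the LLM component carries at least a fraction $1-\tau$ of $s_t^2(x)$, so its variance controls that of $f_R(x)$.

### 4.3 Optimization Workflow

Round $t$ selects
$$
x_t\in\arg\max_{x\in\mathcal X}\big\{\mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x)\big\}.
$$
It evaluates $x_t$ at fidelity $m_t=R$ if $p_{t-1}(x_t)>\tau$, and at fidelity $m_t=L$ otherwise. A round with $m_t=R$ may also query the LLM at $x_t$, as in Algorithm 1 of Chen et al. (2026). The proof covers both versions.

Let $\mathcal X$ have $N$ points, and let $\eta\in(0,1)$ be the failure probability. A deterministic schedule $(\beta_t)$ is *admissible* if it is nondecreasing, is $O(\log t)$, and satisfies
$$
\beta_t\ge
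\begin{cases}
2\log\!\big(N\pi^2t^2/(6\eta)\big)&\text{for standard normal }\varepsilon,\\[2pt]
2\kappa^2\log\!\big(5Nt^{2N+2}/\eta\big)&\text{for other sub-Gaussian }\varepsilon.
\end{cases}\tag{1}
$$
The first line is the standard GP-UCB schedule. The schedule of Theorem A.10 is also admissible (Remark A.5).

## 5. Theoretical Guarantee

The LABO bound is expressed through the limiting real-fidelity region
$$
\mathcal X_R^*=\{x:\ p_t(x)>\tau\text{ for all sufficiently large }t\}.
$$
Among the first $T$ rounds, let $T_R^*$ count those with $m_t=R$ and $x_t\in\mathcal X_R^*$, and let $T_L$ count those with $m_t=L$.

We show that each suboptimal point is selected only $O(\beta_T)$ times. As a result, the middle term of the LABO bound already controls the entire regret. The proof is in Appendix A.

**Theorem 5.1.** *Let $\mathcal X$ be finite, let $\eta,\alpha\in(0,1)$, and run LABO with an admissible schedule. There are deterministic constants $g,C_2>0$ such that, with probability at least $1-\eta$, for all $T\ge1$,*
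$$
R_T\le g\,\beta_T\le C_2\sqrt{T^\alpha\beta_T\Psi_T(\mathcal X)}.\tag{2}
$$
*In particular, for every choice of $C_1,C_3>0$,*
$$
R_T\le C_1\sqrt{T_R^*\beta_T\Psi_T(\mathcal X_R^*)}
+C_2\sqrt{T^\alpha\beta_T\Psi_T(\mathcal X)}
+C_3\sqrt{T_L\beta_T\Psi_T(\mathcal X)}.\tag{3}
$$

**Remark 5.2.** Inequality (3) is the bound of Chen et al. (2026), for every exponent $\alpha\in(0,1)$ and under fewer hypotheses. Our $C_2$ depends on the model (including $N$), the policy parameters, $\eta$ and $\alpha$. The original $C_2$ also depends on the instance, through the random time at which the gate stabilizes. That time need not exist (Remark A.7).

## 6. Conclusion

The LABO regret bound follows from a single-round property of the gate and the classical count of suboptimal queries. The same argument gives logarithmic regret and covers gates that switch forever.

## Impact Statement

This work simplifies the analysis of an existing method. It introduces no new system, data or experiments.

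# Appendix

## A. Theorem

**Assumption A.1 (Setting).** The model and policy are those of Sections 3 and 4, with $|\mathcal X|=N<\infty$ and an admissible schedule. Since $N\ge2$, (1) gives $\beta_t\ge2$. Put
$$
V=\max\Big\{\lambda_R,\ \frac{2\rho^2\lambda_L}{1-\tau}\Big\}.
$$

**Lemma A.2 (Repeated queries).** *If round $t$ selects the pair $(x,m)$, and $n$ earlier rounds selected the same pair, then $n\,\sigma_{t-1}^2(x)\le V$.*

*Proof.* Assume $n\ge1$. A posterior variance is the least possible mean squared error in the Gaussian model with the list of evaluated pairs held fixed. In that model, the average of the $n$ evaluations estimates $f_m(x)$ with mean squared error $\lambda_m/n$. Hence
$$
\operatorname{Var}_{t-1}[f_m(x)]\le\lambda_m/n .
$$
This settles the case $m=R$. If $m=L$, the inequality $\operatorname{Var}(Y+Z)\le2\operatorname{Var}Y+2\operatorname{Var}Z$ and the gate condition $p_{t-1}(x)\le\tau$ give
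$$
\sigma_{t-1}^2(x)\le2s_{t-1}^2(x)\le\frac{2\rho^2}{1-\tau}\operatorname{Var}_{t-1}[f_L(x)].\tag{4}
$$
The right side is at most $V/n$. ∎

**Lemma A.3 (Confidence bound).** *With probability at least $1-2\eta/3$,*
$$
|f_R(x)-\mu_{t-1}(x)|\le\sqrt{\beta_t}\,\sigma_{t-1}(x)\qquad\text{for all }x\in\mathcal X,\ t\ge1.\tag{5}
$$

*Proof.* **(Gaussian noise.)** Given the past data, $f_R(x)$ is normal with mean $\mu_{t-1}(x)$ and variance $\sigma_{t-1}^2(x)$. The probability of failure at a given $(x,t)$ is therefore at most
$$
\sqrt{\frac{2}{\pi\beta_t}}\,e^{-\beta_t/2}\le\frac23\cdot\frac{6\eta}{N\pi^2t^2}.
$$
Sum over $x$ and $t$.

**(Sub-Gaussian noise.)** Fix $x$, $t$, and a possible vector $(n_a)$ of evaluation counts before round $t$, indexed by the $2N$ point–fidelity pairs $a$. There are at most $t^{2N}$ such vectors.

For these counts, the posterior variance is a fixed number $\sigma^2$, and the posterior mean is a fixed linear combination of the sample averages. Its error has the form
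$$
Z+\sum_a w_aS_a,\qquad\text{with}\quad\operatorname{Var}Z+\sum_a n_aw_a^2=\sigma^2 .
$$
Here $Z$ is a fixed linear combination of values of $f_L$ and $\delta$, the $w_a$ are constants, and $S_a$ is the sum of $\varepsilon$ over the first $n_a$ evaluations of $a$. Define $S_a$ on every run by omitting any of these evaluations not made before round $t$.

The weight of each $\varepsilon$ in $\sum_a w_aS_a$ is known before it is drawn, and the squared weights total at most $\sum_a n_aw_a^2$. Successive conditioning, together with $\kappa\ge1$, gives
$$
\mathbb E\exp\Big(u\big(Z+\textstyle\sum_a w_aS_a\big)\Big)\le e^{\kappa^2\sigma^2u^2/2}.
$$
By Chernoff's bound, the probability that these counts occur and (5) fails at $(x,t)$ is at most $2e^{-\beta_t/(2\kappa^2)}$. Summing over count vectors, $x$ and $t$ gives at most $\frac{2\eta}{5}\sum_t t^{-2}<\frac{2\eta}{3}$. ∎

**Theorem A.4 (Theorem 5.1, restated).** *Under Assumption A.1, for each $\alpha\in(0,1)$ there are deterministic $g,C_2>0$ such that, with probability at least $1-\eta$, (2) and (3) hold for all $T\ge1$.*

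*Proof.* Let $x^*$ maximize $f_R$. On the event (5), the choice of $x_t$ gives
$$
\begin{aligned}
f_R(x^*)&\le\mu_{t-1}(x^*)+\sqrt{\beta_t}\,\sigma_{t-1}(x^*)\\
&\le\mu_{t-1}(x_t)+\sqrt{\beta_t}\,\sigma_{t-1}(x_t)
\le f_R(x_t)+2\sqrt{\beta_t}\,\sigma_{t-1}(x_t).
\end{aligned}\tag{6}
$$
Suppose that $\Delta(x)>0$ and that the pair $(x,m)$ is selected $n\ge1$ times in the first $T$ rounds. Applying (6) and Lemma A.2 at its last selection gives
$$
(n-1)\,\Delta(x)^2\le4V\beta_T .
$$
The pair thus contributes $n\Delta(x)\le\Delta(x)+4V\beta_T/\Delta(x)$ to the regret. There are two fidelities and $\beta_T\ge1$, so
$$
R_T\le G\beta_T,\qquad G:=2\sum_{x:\,\Delta(x)>0}\Big(\Delta(x)+\frac{4V}{\Delta(x)}\Big).
$$
The random variable $G$ is finite and does not depend on $T$. Choose $g>0$ with $\mathbb P(G>g)\le\eta/3$. By Lemma A.3, with probability at least $1-\eta$ we have $R_T\le g\beta_T$ for all $T$.

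Finally, $b=\sup_{T\ge1}\beta_T/T^\alpha$ is finite because $\beta_T=O(\log T)$. With $C_2=g\sqrt{b/\Psi_1(\mathcal X)}$,
$$
g\beta_T\le g\sqrt{b\,T^\alpha\beta_T}\le C_2\sqrt{T^\alpha\beta_T\Psi_T(\mathcal X)} .
$$
This proves (2). The other terms of (3) are nonnegative. ∎

**Remark A.5 (Conventions of the original paper).** Theorem A.10 of Chen et al. (2026) takes $\beta_t=C_0(\log(1/\eta)+\Psi_{t-1}(\mathcal X))$ for a suitable constant $C_0$. We have
$$
\tfrac12\log(1+tv/\lambda_R)\le\Psi_t(\mathcal X)\le\tfrac N2\log(1+tv/\lambda_R).
$$
The lower bound comes from repeating one point. The upper bound holds because each kernel matrix has rank at most $N$ and trace at most $tv$. The schedule is therefore admissible once $C_0$ is large enough in terms of the model and $\eta$. Some dependence on the model is unavoidable: for $N$ independent points, (5) at $t=1$ requires $\beta_1$ to grow like $\log N$.

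That paper also identifies $\sigma_t^2$ with $s_t^2$. Conditioning can correlate $f_L$ and $\delta$, so we have not assumed this identity. If the LLM is queried in every round, the proof also covers the use of $s_t$ as the UCB width. Doubling the lower bound (1) gives (5) with $s_t$, since $\sigma_t^2\le2s_t^2$. Lemma A.2 holds for $s_t^2$ with $4V$ in place of $V$. In LLM rounds this follows from (4), and in real rounds from $s_t^2\le3\rho^2\operatorname{Var}_t[f_L]+2\sigma_t^2$.

**Remark A.6 (An explicit constant).** Let $d_-$ and $d_+$ be the smallest and largest nonzero prior standard deviations of the differences $f_R(x)-f_R(y)$. If there are none, the regret is zero. By a union bound over pairs, with probability at least $1-\eta/3$ every positive gap lies between $\eta d_-/(3N^2)$ and $d_+\sqrt{2\log(3N^2/\eta)}$. Hence one may take
$$
g=2Nd_+\sqrt{2\log(3N^2/\eta)}+\frac{24VN^3}{\eta\,d_-}.
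$$

**Remark A.7 (Comparison with the stabilization argument).** The hypothesis we removed can fail in simple cases. Take identity kernel matrices, $\rho=\lambda_L=\lambda_R=1$, and LABO's default threshold $\tau=3/4$. After $n_L$ predictions and $n_R$ experiments at $x$, the precision matrix of $(f_L(x),\delta(x))$ and the gating ratio are
$$
\begin{pmatrix}1+n_L+n_R&n_R\\ n_R&1+n_R\end{pmatrix},
\qquad p=\frac{1+n_L+n_R}{2+n_L+2n_R}.
$$
An experiment is chosen exactly when $n_L-2n_R>2$. An LLM round raises this difference by one, and a real round lowers it by one or two. At every point selected infinitely often, the gate therefore switches forever and $p\to\tau$. The number of experiments outside $\mathcal X_R^*$ then grows linearly. Theorem 5.1 still applies.

## B. Compact Design Spaces

The proof of the main theorem is complete, and this section is a supplement. Chen et al. (2026) mention continuous spaces in a footnote, without proof. Inequality (4) lets the argument of Srinivas et al. (2010) be used there as well.

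Let $T_R^{\rm bad}$ count the rounds $t\le T$ with $m_t=R$ and $x_t\notin\mathcal X_R^*$. Put
$$
\lambda=\max\{\lambda_R,\rho^2\lambda_L\},\qquad C=4\sqrt{(v+\lambda)/(1-\tau)}.
$$

**Proposition B.1.** *Let $\mathcal X\subset\mathbb R^d$ be compact, the kernels continuous, and the variables $\varepsilon$ standard normal. Suppose $f_R$ is almost surely Hölder continuous with a fixed exponent $\theta>0$. There is a schedule $\beta_t=O(\log t)$ such that, with probability at least $1-\eta$, for all $T\ge1$,*
$$
R_T\le C\sqrt{T_R^*\beta_T\Psi_T(\mathcal X_R^*)}
+C\sqrt{T_R^{\rm bad}\beta_T\Psi_T(\mathcal X)}
+C\sqrt{T_L\beta_T\Psi_T(\mathcal X)}+\frac{\pi^2}{6}.
$$
*The same bound holds under Assumption A.1, without the last term.*

*Proof.* Choose $H>0$ so that the Hölder constant exceeds $H$ with probability at most $\eta/2$. Take nested finite nets $\mathcal X_t\subseteq\mathcal X$ of mesh $(Ht^2)^{-1/\theta}$ and of size polynomial in $t$. Set
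$$
\beta_t=2\log\big((|\mathcal X_t|+1)\pi^2t^2/(3\eta)\big).
$$
The point $x_t$ is determined by the past. So the Gaussian tail bound gives the inequality in (5) on $\mathcal X_t\cup\{x_t\}$ for every $t$, except with probability $\eta/2$. Applying (6) with the net point nearest $x^*$ in place of $x^*$ yields
$$
\Delta(x_t)\le2\sqrt{\beta_t}\,\sigma_{t-1}(x_t)+t^{-2}.
$$
Under Assumption A.1, (6) gives this directly, without $t^{-2}$.

Now let $S\subseteq\{1,\dots,T\}$ be any set of rounds of one fidelity whose points lie in a set $A$. Put $h=f_R$ if the fidelity is $R$, and $h=\rho f_L$ otherwise. For $t\in S$, let $u_t\le v$ be the posterior variance of $h(x_t)$ given only observations of $h$ at the earlier points of $S$, with noise variance $\lambda$.

Discarding data and increasing noise can only increase a posterior variance. Together with (4), this gives $\sigma_{t-1}^2(x_t)\le2u_t/(1-\tau)$.

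Let $K$ be the kernel matrix of $h$ on $(x_t)_{t\in S}$. It is dominated by that of $f_R$ in the positive semidefinite order. The successive Schur complements of $\lambda I+K$ are $\lambda+u_t$. Since $\log(1+y)\ge y/(1+y)$ and $\lambda\ge\lambda_R$,
$$
\sum_{t\in S}\frac{u_t}{v+\lambda}\le\sum_{t\in S}\log(1+u_t/\lambda)=\log\det(I+K/\lambda)\le2\Psi_T(A).
$$
Cauchy–Schwarz then gives
$$
\sum_{t\in S}2\sqrt{\beta_t}\,\sigma_{t-1}(x_t)\le C\sqrt{|S|\,\beta_T\Psi_T(A)}.
$$
This inequality holds on every run, so $S$ and $A$ may depend on the whole run. Apply it to the three classes of rounds and add $\sum_t t^{-2}$. ∎

**Remark B.2 (Scope).** The additive term can be absorbed into $C_2$, since $T^\alpha\beta_T\Psi_T(\mathcal X)\ge\Psi_1(\mathcal X)$. Proposition B.1 thus gives (3), with $C_1=C_3=C$, whenever $T_R^{\rm bad}=O(T^\alpha)$. This is the meaning given to $\alpha$ in the main-text statement of Chen et al. (2026). The condition holds in two natural cases.

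- If the gate stabilizes everywhere by a finite time, then $T_R^{\rm bad}$ is at most that time.
- If predictions are exact and the LLM is queried in every round, then $T_R^{\rm bad}=0$. After a real round at $x$, the variance of $f_L(x)$ is zero. The variance of $\delta(x)$ was positive, and it stays positive because finitely many noisy experiments cannot determine $\delta(x)$, even given all of $f_L$. Hence $p_t(x)=1$ from then on, and $x\in\mathcal X_R^*$.

For noisy predictions on an infinite space, we claim (3) only under this condition on $T_R^{\rm bad}$. On finite spaces, the setting of the original theorem, Theorem 5.1 needs no such condition.
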